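# Fast Algorithms with Totally Positive Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path problems with the algebraic Monge property can be solved after reading a small part of the cost array. We obtain a corresponding result for ordinary addition and multiplication, where the counterpart of the Monge property is total positivity: all minors are positive. We prove that every totally positive $n\times n$ array with entries at most 1 can be partitioned into blocks of total perimeter $O(n\lg n)$, each within $\varepsilon$, entry by entry, of an array of rank $\lceil 9\lg(1/\varepsilon)\rceil$. No smoothness is assumed. Given exact arithmetic and constant-time access to the entries, the approximation can be found deterministically in $O(n\lg n\lg^2(1/\varepsilon))$ time. In the same model, $n\,\mathrm{polylog}(n/\varepsilon)$ time suffices to compute, with relative error $\varepsilon$, the product with a nonnegative vector, and the total weight of all paths in a complete acyclic graph with totally positive weights. Positivity of the minors up to a fixed order is not enough for these two results. Totally positive linear systems with condition number at most $\kappa$ can be solved to relative error $\varepsilon$ in $O(n\lg^2 n\lg^2(n\kappa/\varepsilon))$ time.

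## 1 Introduction

An algebraic path problem involves two operations. One combines the values of the edges of a path, and the other aggregates over all paths. Bein, Brucker, Larmore, and Park [6] take the first to be the composition of an ordered commutative semigroup $(H,*,\preceq)$ and the second to be the minimum. An array $A=\{a[i,j]\}$ over $H$ has the *algebraic Monge property* if
$$a[i,j]*a[k,\ell]\preceq a[i,\ell]*a[k,j]\qquad (i<k,\ j<\ell).$$
For $(\mathbb R,+,\le)$ this is the *sum Monge property*.

Let $G$ be the graph on vertices $1,\dots,n$ with an edge $(i,j)$ for every $i<j$. With sum Monge costs, a shortest path from 1 to $n$ can be found in $O(n)$ time [19]. A shortest $k$-edge path takes $O(kn)$ time with the SMAWK algorithm of Aggarwal et al. [1], and $O(n\lg n)$ time with a recent algorithm of Chi and Lian [8]. The $O(n)$ and $O(kn)$ bounds are extended in [6] to all semigroups whose composition preserves strict inequalities. All of these algorithms discard most of the array unread, which is possible because a minimum depends on only one of its arguments.

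In this paper we replace the minimum as well. Weights are multiplied along a path, and the products are added. This is the algebra of counting, of probability, and of ordinary matrix computations, and in it every entry affects the answer.

We call an array $\mathrm{TP}_r$ if its minors of order at most $r$ are positive. It is *totally positive* if all its minors are positive, and *totally nonnegative* if none is negative [21]. The condition $\mathrm{TP}_2$ is the algebraic Monge property over $(\mathbb R_{>0},\cdot,\ge)$, with strict inequalities. When one aggregates by minimum, the conditions of higher order come for free: the diagonal is an optimal assignment in every square subarray of a Monge array [17]. When one aggregates by addition, they have to be assumed. Gaubert and Niv [10] make the analogy exact by showing that Monge arrays are the valuations of totally positive arrays over a nonarchimedean field.

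Fast approximate multiplication is known for particular totally positive kernels, among them $1/(x+y)$, $e^{-(x-y)^2}$, and $e^{xy}$, through the fast multipole method and its relatives [13, 14, 22]. Hierarchical matrices [15] and adaptive cross approximation [3] give a general framework for such methods. Their rank bounds come from analytic or algebraic information, such as smoothness of a kernel [3], ellipticity [4], or displacement structure [5]. Micchelli and Pinkus [20] showed that interpolation along rows and columns gives optimal low-rank approximations of totally positive kernels in certain norms. This does not bound the rank, and indeed a totally positive array can be arbitrarily close to the identity. The standard algorithms for general totally positive arrays work with a bidiagonal factorization having $n^2$ parameters [9, 18]. Gorbachev's sparse approximation of Monge arrays [11] serves $(\min,+)$ products. We know of no earlier multiplication algorithm that is subquadratic in $n$, polylogarithmic in $1/\varepsilon$, and based on total positivity alone.

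We show that total positivity by itself forces a hierarchical low-rank structure. The reason is a determinant inequality. Take three $N\times N$ subarrays, each strictly above and to the right of the next, in a totally positive array with entries at most 1. Then one of the three has determinant at most $2^{-N(2N-1)/18}$. It follows that every antidiagonal of a grid of blocks contains at most two blocks of large numerical rank. To find the approximations we use the Monge property again. The residual arrays of Gaussian elimination are algebraic Monge in absolute value, so SMAWK can perform complete pivoting without reading the whole block.

Our running times assume that reading an entry, comparing two reals, and performing an exact arithmetic operation each take constant time. We make no claim about floating-point stability. The structure theorem holds for all totally nonnegative arrays, but the algorithms require positive minors. As in [6], some strictness is unavoidable: an array with a single nonzero entry is totally nonnegative, and locating that entry takes quadratic time.

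Section 2 proves the determinant inequality. Section 3 derives the structure theorem and the multiplication algorithm. Section 4 treats the $k$-edge and unrestricted path problems, and shows that no fixed order of positivity would suffice. Section 5 applies the results to paragraph formation, and Section 6 to linear systems and determinants.

## 2 An Inequality for Three Minors

Throughout, $\lg$ is the binary logarithm, $n\ge2$, $0<\varepsilon\le 1/2$, and
$$r(\varepsilon)=\lceil 9\lg(1/\varepsilon)\rceil .$$
We write $A[S,T]$ for the subarray with rows $S$ and columns $T$, both in increasing order. The notation $S<T$ means that every element of $S$ is smaller than every element of $T$.

Let $N\ge2$, and let $A$ be $\mathrm{TP}_N$. For $1\le q\le N$, let $\tau_q(i,j)$ be the minor on rows $i,\dots,i+q-1$ and columns $j,\dots,j+q-1$. Put $\tau_0=1$ and $f_q=-\lg\tau_q$. For $1\le q<N$, wherever $\tau_{q+1}(i,j)$ exists, define
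$$\begin{aligned}
\mu_q(i,j)&=f_q(i,j+1)+f_q(i+1,j)-f_q(i,j)-f_q(i+1,j+1),\\
\nu_q(i,j)&=f_{q+1}(i,j)+f_{q-1}(i+1,j+1)-f_q(i,j)-f_q(i+1,j+1).
\end{aligned}$$
The first quantity telescopes over rectangles and the second along diagonals. The next lemma shows that they cannot both be small.

**Lemma 2.1.** *Let $A$ be $\mathrm{TP}_N$ with entries at most 1.*

*(a) We have $\mu_q(i,j)>0$, $\nu_q(i,j)>0$, and $\mu_q(i,j)+\nu_q(i,j)\ge2$. In particular, $f_q$ is a sum Monge array for $1\le q<N$.*

*(b) For $1\le p\le N$,*
$$f_p(i,j)=\sum_{a=0}^{p-1}f_1(i+a,j+a)+\sum_{q=1}^{p-1}\ \sum_{a=0}^{p-q-1}\nu_q(i+a,j+a).\tag{1}$$
*In particular, $0\le f_q(i+a,j+a)\le f_p(i,j)$ whenever $a\ge0$ and $a+q\le p$.*

*Proof.* The Desnanot–Jacobi identity, on which Dodgson condensation is based, states that
$$\tau_q(i,j+1)\,\tau_q(i+1,j)+\tau_{q+1}(i,j)\,\tau_{q-1}(i+1,j+1)=\tau_q(i,j)\,\tau_q(i+1,j+1).$$
Dividing by the right side gives $2^{-\mu_q(i,j)}+2^{-\nu_q(i,j)}=1$. Each of the two terms is therefore less than 1, and their product is at most $1/4$. Summing $\mu_q$ over a rectangle gives the Monge inequality for its corners. This proves (a).

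For (b), let $F_p(i,j)$ be the right side of (1), with $F_0=0$. It has one term for each nonempty subinterval of $\{0,\dots,p-1\}$. By inclusion and exclusion,
$$F_{p+1}(i,j)=F_p(i,j)+F_p(i+1,j+1)-F_{p-1}(i+1,j+1)+\nu_p(i,j).$$
The arrays $f_p$ satisfy the same recurrence, and $F_0=f_0$, $F_1=f_1$. This proves (1). All its terms are nonnegative, and the terms for $f_q(i+a,j+a)$ occur among those for $f_p(i,j)$. ∎

**Theorem 2.2.** *Let $N\ge2$, and let $A$ have entries at most 1 and be either $\mathrm{TP}_N$ or totally nonnegative. Let $S_1<S_2<S_3$ be sets of $N$ rows, and let $T_3<T_2<T_1$ be sets of $N$ columns. Then*
$$\min_{1\le a\le3}\det A[S_a,T_a]\le 2^{-N(2N-1)/18}.$$
*In particular, if $N=r(\varepsilon)+1$, then one of the three minors is less than $\varepsilon^N$.*

*Proof.* Every totally nonnegative array is a limit of totally positive arrays [23]. By rescaling and continuity it suffices to treat the $\mathrm{TP}_N$ case.

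Delete all other rows and columns, so that $A$ is $3N\times3N$. Put $z=2N+1$ and
$$D=\max\{f_N(1,z),\ f_N(N+1,N+1),\ f_N(z,1)\}.$$
We must show that $D\ge N(2N-1)/18$. By Lemma 2.1(b), for $1\le q\le N$,
$$f_q(1,z)\le D,\qquad f_q(z,1)\le D,\qquad f_q(i,i)\le D\quad(N+1\le i\le z-q).\tag{2}$$
Let $C$ be the set of triples $(q,i,j)$ with $1\le q<N$ and $N+1\le i,j\le 2N-q$. Then
$$|C|=\sum_{q=1}^{N-1}(N-q)^2=\frac{(N-1)N(2N-1)}6 .$$
We bound the sums of $\mu$ and of $\nu$ over $C$.

For each $q<N$, telescoping and (2) give
$$\sum_{1\le i,j\le 2N}\mu_q(i,j)=f_q(1,z)+f_q(z,1)-f_q(1,1)-f_q(z,z)\le 2D .$$
Since all terms are positive,
$$\sum_C\mu_q(i,j)\le 2D(N-1).\tag{3}$$

For $\nu$, group the triples by the value of $j-i$, which lies between $-(N-2)$ and $N-2$. The triples with $j=i$ form the double sum in (1) for $f_N(N+1,N+1)$, so they contribute at most $D$.

Now let $1\le d\le N-2$, and put $f=f_{N-d}$, $s=N+1$, and $t=N+1+d$. By (1), the triples with $j-i=d$ contribute at most $f(s,t)$, and those with $j-i=-d$ contribute at most $f(t,s)$. Since $f$ is sum Monge,
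$$\begin{aligned}
f(1,1)+f(s,t)&\le f(1,t)+f(s,1),\\
f(t,s)+f(z,z)&\le f(t,z)+f(z,s),\\
f(1,t)+f(t,z)&\le f(1,z)+f(t,t),\\
f(s,1)+f(z,s)&\le f(s,s)+f(z,1).
\end{aligned}$$
Adding these inequalities and using (2) and $f\ge0$, we obtain $f(s,t)+f(t,s)\le4D$. Hence
$$\sum_C\nu_q(i,j)\le D+4D(N-2)\le4D(N-1).\tag{4}$$

By Lemma 2.1(a), the left sides of (3) and (4) add up to at least $2|C|$. Thus $2|C|\le6D(N-1)$, which is the required bound. The last assertion follows because $N=r(\varepsilon)+1$ gives $(2N-1)/18>\lg(1/\varepsilon)$. ∎

The exponent has the right order. For the totally positive $3N\times3N$ array $a[i,j]=3N/(3N+i+j)$, Cauchy's determinant formula shows that every minor on $N$ consecutive rows and $N$ consecutive columns is at least $\big(\prod_{q<N}q!\big)^2/(9N)^{N^2}=2^{-O(N^2)}$.

## 3 Algorithms for Approximation and Multiplication

An array without large minors of order $N$ is close to an array of rank less than $N$. This principle underlies cross approximation [3, 12], and Gaussian elimination with complete pivoting makes it constructive. In general, finding a pivot requires reading the entire array. Here the Monge property finds it in linear time.

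For sets $S$ and $T$ of $q$ rows and $q$ columns with $A[S,T]$ nonsingular, define the *residual* $E$ by
$$E[i,j]=a[i,j]-A[\{i\},T]\,A[S,T]^{-1}A[S,\{j\}].$$
It vanishes in the rows of $S$ and the columns of $T$. For $q=0$ it equals $A$, and we take the empty determinant to be 1. The following is a classical consequence of Sylvester's identity; see [21].

**Lemma 3.1.** *Let $A$ be $\mathrm{TP}_{q+2}$. Put $\sigma_i=(-1)^{|\{s\in S:\,s>i\}|}$ and $\sigma'_j=(-1)^{|\{t\in T:\,t>j\}|}$. Then for $i\notin S$ and $j\notin T$,*
$$\sigma_i\sigma'_jE[i,j]=\frac{\det A[S\cup\{i\},T\cup\{j\}]}{\det A[S,T]}>0,\tag{5}$$
*and on these rows and columns the array $\{|E[i,j]|\}$ is $\mathrm{TP}_2$.*

*Proof.* Let $I$ and $J$ be sets of equal size, disjoint from $S$ and $T$ respectively. List the rows of $S$ before those of $I$, and the columns of $T$ before those of $J$. By Schur's formula, the resulting array has determinant $\det A[S,T]\det E[I,J]$. Sorting its rows and columns multiplies the determinant by $\prod_{i\in I}\sigma_i\prod_{j\in J}\sigma'_j$. Hence the minor of $\{\sigma_i\sigma'_jE[i,j]\}$ on $I$ and $J$ equals $\det A[S\cup I,T\cup J]/\det A[S,T]$. The two claims are the cases $|I|=1$ and $|I|=2$. ∎

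A $\mathrm{TP}_2$ array is algebraic Monge over $(\mathbb R_{>0},\cdot,\ge)$, and multiplication by a positive number preserves strict inequalities. By Lemma 2.1 of [6], the array and its transpose are totally monotone for the order $\ge$. SMAWK [1] therefore finds all row maxima, or all column maxima, of an $m\times m'$ such array with $O(m+m')$ reads and comparisons.

**Lemma 3.2.** *Let $A$ be $\mathrm{TP}_{N+1}$ with at most $m$ rows and at most $m$ columns, and let $\theta>0$. In $O(mN^2)$ time, reading $O(mN)$ entries, we can find either*

1. *fewer than $N$ arrays of rank one, in factored form, whose sum is within $\theta$ of $A$ in every entry, or*
2. *a minor of $A$ of order $N$ that exceeds $\theta^N$.*

*Proof.* Start with $S=T=\emptyset$ and $E_0=A$. For $q=0,\dots,N-1$, do the following. Find an entry $E_q[s,t]$ of largest absolute value with $s\notin S$ and $t\notin T$. By Lemma 3.1, SMAWK applies. If no such entry exists, or if $|E_q[s,t]|\le\theta$, stop. Otherwise add $s$ to $S$ and $t$ to $T$, and store row $s$ and column $t$ of $E_q$. The new residual is
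$$E_{q+1}[i,j]=E_q[i,j]-E_q[i,t]\,E_q[s,j]/E_q[s,t].\tag{6}$$

If we stop at step $q$, then $A-E_q$ is a sum of $q$ stored arrays of rank one, and we have the first outcome. Otherwise, by (5), $\det A[S,T]$ is the product of the absolute values of $N$ pivots, each greater than $\theta$.

The residuals are never written out. An entry of $E_q$ is computed on demand from one entry of $A$ and the stored vectors in $O(N)$ time, and each step needs $O(m)$ entries. ∎

A *block* is a subarray on consecutive rows and consecutive columns. Its *perimeter* is its number of rows plus its number of columns.

**Theorem 3.3.** *Let $A$ have at most $n$ rows and at most $n$ columns, and let $\alpha$ be its largest entry. If $A$ is totally nonnegative or $\mathrm{TP}_{r(\varepsilon)+2}$, then it has a partition into blocks of total perimeter $O(n\lg n)$ such that each block is within $\varepsilon\alpha$, in every entry, of an array of rank at most $r(\varepsilon)$.*

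*If $A$ is $\mathrm{TP}_{r(\varepsilon)+2}$, the partition and the factored approximations can be computed deterministically in $O(n\lg n\lg^2(1/\varepsilon))$ time, reading $O(n\lg n\lg(1/\varepsilon))$ entries. The resulting array can then be multiplied by any vector in $O(n\lg n\lg(1/\varepsilon))$ time.*

*Proof.* Put $N=r(\varepsilon)+1$, and suppose first that $A$ is $\mathrm{TP}_{N+1}$. Find $\alpha$ by SMAWK, and scale so that $\alpha=1$.

Let $p$ be the least power of 2 with $p\ge n$. For $0\le d\le\lg p$, divide $\{1,\dots,p\}^2$ into a $2^d\times2^d$ grid of equal squares. Call their nonempty intersections with the array the blocks of depth $d$.

Starting at depth 0, apply Lemma 3.2 to the current block with $\theta=\varepsilon$. On the first outcome, keep the block and its approximation. On the second, say that the block *fails*, and treat its at most four subblocks of the next depth recursively. A block with one entry cannot fail, since $N\ge2$. The blocks that are kept thus partition $A$.

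Index the blocks of depth $d$ by their grid positions $(a,b)$. Of two distinct blocks with the same value of $a+b$, one lies strictly above and to the right of the other. Each failed block contains a minor of order $N$ greater than $\varepsilon^N$. By Theorem 2.2, at most two blocks fail for each value of $a+b$, so fewer than $2^{d+2}$ fail at depth $d$.

It follows that at most $2^{d+3}$ blocks are examined at depth $d$. Each has perimeter at most $2p/2^d$. The examined blocks therefore have total perimeter $O(n)$ at each depth, and $O(n\lg n)$ altogether. Lemma 3.2 now gives the bounds on time and reads. Multiplying a factored block by a vector takes time $O(N)$ times its perimeter.

If $A$ is totally nonnegative and nonzero, run the same procedure but find each pivot by exhaustive search. The product of $N$ pivots is still a minor up to sign, and Theorem 2.2 still applies. ∎

The error in Theorem 3.3 is measured against the largest entry. Path sums can differ by many orders of magnitude, so we need a separate guarantee for each output. It follows from the fact that positive row and column scalings preserve the signs of minors.

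**Theorem 3.4.** *Let $A$ be $\mathrm{TP}_{r(\varepsilon/n)+2}$ with at most $n$ rows and at most $n$ columns, and let $x$ be a real vector. In $O(n\lg n\lg^2(n/\varepsilon))$ time we can compute a vector $y$ such that, for every column $j$,*
$$\Big|\,y[j]-\sum_i x[i]\,a[i,j]\,\Big|\le\varepsilon\sum_i|x[i]|\,a[i,j].$$
*In particular, if $x\ge0$, every coordinate of the product has relative error at most $\varepsilon$.*

*Proof.* We may assume $x\ne0$. Delete the rows with $x[i]=0$. Use SMAWK to compute $c[j]=\max_i|x[i]|a[i,j]$ for all $j$. The array $b[i,j]=|x[i]|a[i,j]/c[j]$ is $\mathrm{TP}_{r(\varepsilon/n)+2}$ and has largest entry 1. Theorem 3.3 gives an array $\tilde B$ within $\varepsilon/n$ of it. Return
$$y[j]=c[j]\sum_i\operatorname{sign}(x[i])\,\tilde b[i,j].$$
The error is at most $\varepsilon c[j]$, and $c[j]\le\sum_i|x[i]|a[i,j]$. ∎

## 4 Algorithms for the Path-Sum Problems

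Give each edge $(i,j)$ of $G$ a weight $w[i,j]>0$, and let the weight of a path be the product of its edge weights. The *unrestricted path-sum problem* asks for the total weight of the paths from 1 to $n$. The *$k$-edge path-sum problem*, for $1\le k<n$, asks for the total weight of those with exactly $k$ edges.

We say that the weights are $\mathrm{TP}_r$ if $w[S,T]$ is $\mathrm{TP}_r$ whenever $S<T$. No condition is imposed on minors that meet or cross the diagonal.

Split $\{1,\dots,n\}$ into a left and a right half, and continue recursively down to single vertices. A split into halves $I<J$ defines the block $w[I,J]$. These $n-1$ *edge blocks* partition the edges, and their total perimeter is $O(n\lg n)$.

**Theorem 4.1.** *If the weights are $\mathrm{TP}_r$ for $r=r(\varepsilon/(2n^2))+2$, then the $k$-edge path-sum problem can be solved with relative error $\varepsilon$ in $O(kn\lg^2n\lg^2(n/\varepsilon))$ time.*

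*Proof.* Let $z^\ell[j]$ be the total weight of the $\ell$-edge paths from 1 to $j$. Then $z^0$ is the first unit vector, and
$$z^\ell[j]=\sum_{i<j}z^{\ell-1}[i]\,w[i,j].$$
To compute one vector from the previous one, apply Theorem 3.4 to every edge block with error $\theta=\varepsilon/(2n)$, and add the results. This takes $O(n\lg^2n\lg^2(n/\varepsilon))$ time. All quantities are nonnegative, so after $k$ rounds each computed value lies between $(1-\theta)^k$ and $(1+\theta)^k$ times the true value. Finally, $(1-\theta)^n\ge1-\varepsilon$ and $(1+\theta)^n\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

**Theorem 4.2.** *Under the same hypothesis, let $b\ge0$, and define*
$$z[j]=b[j]+\sum_{i<j}z[i]\,w[i,j]\qquad(1\le j\le n).$$
*All the values $z[j]$ can be computed with relative error $\varepsilon$ in $O(n\lg^2n\lg^2(n/\varepsilon))$ time. In particular, this bound holds for the unrestricted path-sum problem.*

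*Proof.* Initialize a vector $x$ to $b$, and process the interval $\{1,\dots,n\}$ as follows. A single vertex needs no work. For an interval with halves $I<J$, first process $I$, then add $\sum_{i\in I}x[i]w[i,j]$ to $x[j]$ for each $j\in J$, and then process $J$. Every edge into a vertex is handled before any edge out of it, so the exact procedure ends with $x=z$.

Each of the $n-1$ updates is a linear map of $x$ with nonnegative coefficients. Perform it by Theorem 3.4 with error $\theta=\varepsilon/(2n)$. By induction, after $h$ updates the computed vector lies coordinatewise between $(1-\theta)^h$ and $(1+\theta)^h$ times the exact vector. The error and time bounds follow as in Theorem 4.1. For the path-sum problem, take $b$ to be the first unit vector. ∎

These algorithms use positivity only up to order $O(\lg(n/\varepsilon))$. No fixed order would do. In particular, the algebraic Monge property alone does not allow such running times.

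**Theorem 4.3.** *Let $r\ge2$ and $\varepsilon=(2n)^{-2r-3}$. A deterministic algorithm that computes the column sums of $n\times n$ $\mathrm{TP}_r$ arrays with relative error $\varepsilon$ must read every entry on some input. Likewise, a deterministic algorithm that solves the unrestricted path-sum problem for $\mathrm{TP}_r$ weights with this error must read every edge weight on some input.*

*Proof.* Take the totally positive Cauchy array $a[i,j]=1/(i+j)$. Let $M$ be a subarray with rows $x_1,\dots,x_q$ and columns $y_1,\dots,y_q$, where $q\le r$. The formula for the inverse of a Cauchy array gives
$$|M^{-1}[t,s]|=\frac{\prod_c(x_s+y_c)(x_c+y_t)}{(x_s+y_t)\prod_{c\ne s}|x_s-x_c|\prod_{c\ne t}|y_t-y_c|}\le(2n)^{2q-1}.$$
Adding $\gamma=(2n)^{-2r}$ to $M[s,t]$ multiplies $\det M$ by $1+\gamma M^{-1}[t,s]>0$. Thus any one entry of $A$ can be increased by $\gamma$ without destroying the property $\mathrm{TP}_r$.

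The sum of the affected column is at most $n/2$ before the change, and it grows by $\gamma$. No output is within relative error $\varepsilon$ of both values, so the entry must be read.

For paths, let $w[i,j]=a[i,j]$ for $i<j$. By induction on $j$, the total weight of the paths from 1 to $j$ is at most 1. Every edge lies on a path from 1 to $n$ with at most two other edges. Increasing its weight by $\gamma$ therefore increases the answer by at least $\gamma/(2n)^2=2n\varepsilon$. Again no output is correct for both inputs. ∎

## 5 A Paragraph-Formation Problem

Hirschberg and Larmore [16] minimize the total cost of the lines of a paragraph, and [6] minimizes the largest cost. We consider the version in which a layout has probability proportional to $e^{-\beta c}$, where $c$ is its total cost and $\beta>0$. The task is to find, for each possible break point, the probability that a line ends there.

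The text has $n$ syllables. Let $p_j$ be the width of the first $j$ syllables, including spaces, so that $0=p_0<\dots<p_n$. For $i<j<n$, a line holding syllables $i+1,\dots,j$ costs
$$c[i,j]=g(p_j-p_i-1-L)+B_j .$$
Here $L$ is the ideal width, $g$ is a penalty function, and $B_j$ is an arbitrary charge for breaking after syllable $j$, such as a hyphenation penalty. The costs $c[i,n]$ of the last line are arbitrary. We assume that each $w[i,j]=e^{-\beta c[i,j]}$ can be evaluated in constant time.

Call $g$ *admissible* if $\{e^{-\beta g(y_j-x_i)}\}$ is totally positive for all strictly increasing sequences $x$ and $y$. The quadratic penalty $g(t)=t^2$ is admissible. So is $g(t)=e^t-t$, which charges much more for long lines than for short ones. In both cases the array is, up to positive row and column factors, of the totally positive form $\{e^{u_iv_j}\}$ with $u$ and $v$ increasing [21].

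**Theorem 5.1.** *If $g$ is admissible, all break probabilities can be computed with relative error $\varepsilon$ in $O(n\lg^2n\lg^2(n/\varepsilon))$ time.*

*Proof.* The charges $B_j$ only scale columns, so the weights on vertices $0,\dots,n-1$ are $\mathrm{TP}_r$ for every $r$. Let $z[j]$ be the total weight of the paths from 0 to $j$, and $z'[j]$ that of the paths from $j$ to $n$. Theorem 4.2 computes $z[0],\dots,z[n-1]$. Moreover,
$$z'[j]=w[j,n]+\sum_{j<\ell<n}w[j,\ell]\,z'[\ell].$$
Transposing an array and reversing both its rows and its columns preserves the values of its minors. Thus Theorem 4.2 also computes $z'$, with $b[j]=w[j,n]$ and the vertices in reverse order. The probability of a break at $j$ is $z[j]z'[j]/z'[0]$, so relative error $\varepsilon/8$ in each factor suffices. ∎

## 6 Totally Positive Linear Systems

Our last application is the solution of $Ax=b$ for a totally positive $n\times n$ array $A$. Norms of vectors are Euclidean and norms of arrays are spectral. We are given a bound $\kappa\ge\|A\|\,\|A^{-1}\|$. After one call to SMAWK we may assume that the largest entry of $A$ is 1. Then $\|A\|\ge1$ and $\|A^{-1}\|\le\kappa$.

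We will show that every block lying entirely on one side of the diagonal has small numerical rank. We begin with two known facts and include their short proofs. Part (a) is a form of the Hadamard–Fischer inequality [21], and part (b) rests on a monotonicity property of inverses found in [7].

**Lemma 6.1.** *(a) For every index set $S$, $\det A[S,S]\ge\kappa^{-|S|}$.*

*(b) For every interval $I$, the entries of $A[I,I]^{-1}$ have absolute value at most $\kappa$.*

*Proof.* (a) Let $E$ be the residual for $T=S$. By (5), $E[i,s]$ and $E[s,i]$ have the same sign, and $E[s,s]>0$, for $i,s\notin S$. By (6), adding $s$ to $S$ does not increase $E[i,i]$. When $S$ contains every index except $i$, we have $E[i,i]=1/A^{-1}[i,i]\ge1/\kappa$. Hence, for all $S$ and $i\notin S$,
$$\det A[S\cup\{i\},S\cup\{i\}]\ge\det A[S,S]/\kappa ,$$
and the claim follows by induction.

(b) Let $M$ be a totally positive $m\times m$ array, let $B=M^{-1}$, and obtain $M'$ by deleting the last row and column of $M$. Then
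$$(M')^{-1}[i,j]+B[i,m]\,B[m,j]/B[m,m]=B[i,j].$$
By Cramer's rule, all three terms have sign $(-1)^{i+j}$. Thus $|(M')^{-1}[i,j]|\le|B[i,j]|$. By symmetry, the same conclusion holds when the first row and column are deleted. Every $A[I,I]$ arises from $A$ by such deletions. ∎

**Lemma 6.2.** *Let $0<\theta\le1/2$, $\eta=\theta^2/(n\kappa^2)$, and $N=r(\eta)+1$. If $|S|=|T|=2N$, and $S<T$ or $T<S$, then $\det A[S,T]\le\theta^{2N}$.*

*Proof.* Transposing $A$ if necessary, assume that $S<T$. Suppose that $\det A[S,T]>\theta^{2N}$. Split $S$ into halves $S_1<S_2$, and let $T_1$ be the first half of $T$. Lemma 2.1(b), applied to $A[S,T]$, gives $\det A[S_1,T_1]>\theta^{2N}$.

The symmetric array $P=A^{\mathsf T}A/n$ has entries at most 1, and it is totally positive by the Cauchy–Binet formula. Keeping one term of that formula and using Lemma 6.1(a), we get
$$\begin{aligned}
\det P[T_1,S_1]=\det P[S_1,T_1]&\ge n^{-N}\det A[S_1,S_1]\,\det A[S_1,T_1]\ge\eta^N,\\
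\det P[S_2,S_2]&\ge n^{-N}(\det A[S_2,S_2])^2\ge\eta^N .
\end{aligned}$$
Since $S_1<S_2<T_1$, the subarrays $P[S_1,T_1]$, $P[S_2,S_2]$, and $P[T_1,S_1]$ contradict Theorem 2.2. ∎

**Theorem 6.3.** *Given a totally positive $n\times n$ array $A$, an upper bound $\kappa$ on its condition number, and a vector $b$, we can compute $\tilde x$ with*
$$\|\tilde x-A^{-1}b\|\le\varepsilon\,\|A^{-1}b\|$$
*deterministically in $O(n\lg^2n\lg^2(n\kappa/\varepsilon))$ time. Within the same time we can compute $\det A$ with relative error $\varepsilon$.*

*Proof.* Put $\theta=\varepsilon/(2n^2\kappa)$, and take $N=O(\lg(n\kappa/\varepsilon))$ from Lemma 6.2. Halve the index set recursively, as in Section 4. For each split into halves $I<J$, apply Lemma 3.2 to $A[I,J]$ and $A[J,I]$, with $2N$ in place of $N$. Lemma 6.2 excludes the second outcome. Keeping the diagonal entries unchanged, we obtain in $O(nN^2\lg n)$ time an array $\tilde A$ within $\theta$ of $A$ in every entry.

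For an interval $I$, Lemma 6.1(b) gives
$$\|A[I,I]^{-1}\|\,\|\tilde A[I,I]-A[I,I]\|\le n\kappa\cdot n\theta<1,$$
so $\tilde A[I,I]$ is nonsingular. Write $\tilde A=A(\mathrm{Id}+F)$, where $\|F\|\le\kappa n\theta=\varepsilon/(2n)$. Then $\tilde x=\tilde A^{-1}b$ has relative error at most $\|F\|/(1-\|F\|)\le\varepsilon$. Also,
$$|\det\tilde A/\det A-1|\le(1+\|F\|)^n-1\le\varepsilon .$$

It remains to compute $\tilde A^{-1}b$ and $\det\tilde A$ exactly. We use the standard recursion for arrays with low-rank off-diagonal blocks; see [2]. For an interval of length $m\ge2$ in the recursion, the corresponding principal block of $\tilde A$ has the form $M=\Delta+UV^{\mathsf T}$. Here $\Delta$ is block diagonal and consists of the principal blocks for the two halves, while $U$ and $V$ have at most $\min\{4N,m\}$ columns. Put $Y=\Delta^{-1}U$ and $K=\mathrm{Id}+V^{\mathsf T}Y$. Then $\det M=\det\Delta\,\det K$, so $K$ is nonsingular, and
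$$M^{-1}=(\mathrm{Id}-YK^{-1}V^{\mathsf T})\,\Delta^{-1}.$$

Compute $Y$, $K^{-1}$, and $\det M$ for all intervals from the bottom up. Once these are known for an interval and its descendants, the last formula applies $M^{-1}$ to a vector in $O(mN\lg m)$ time. Computing $Y$ thus takes $O(mN^2\lg m)$ time. Forming $K$, its inverse, and its determinant takes $O(mN^2)$ time. The total over all intervals is $O(nN^2\lg^2n)$. ∎

The bound is nearly linear whenever $\lg(\kappa/\varepsilon)$ is polylogarithmic in $n$. It gives no improvement for exponentially ill-conditioned arrays such as the Hilbert matrix. The results of Sections 3 to 5 do not depend on the condition number.
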